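# Extracting from Two Entangled Sources below Rate One Half, with an Application to Quantum Rushing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study randomness extraction from sources obtained by local measurements on a shared entangled state of arbitrary finite dimension. Each source is only required to have min-entropy given the registers of the other parties. This model contains the *quantum rushing* attack of Chung, Li and Wu, in which an adversary chooses part of one source by measuring side information about the other. Earlier two-source extractors in this model need the two entropy rates to sum to more than one.

We construct an explicit extractor for two entangled $n$-bit sources of any constant entropy rate above $1/3$. It is strong in either source, outputs $\Omega(n)$ bits, and has error $2^{-\Omega(n)}$. To our knowledge, no function, explicit or not, was known to be secure when both rates are at most $1/2$. We obtain the same output length and error for two sources of constant rates $1/2+\delta$ and $\delta$, and for three entangled sources of any constant rate. The main new tool is a linear condenser with a constant number of seeds that is secure against quantum side information.

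## 1 Introduction

A two-source extractor turns two independent weak random strings into nearly uniform bits. Against a quantum adversary, independence is a delicate assumption. The sources may be produced by devices that share entanglement. One source may also be partly chosen by someone who holds quantum information about the other.

Chung, Li and Wu [CLW14], following Kasher and Kempe [KK12], showed that classical constructions survive entangled leakage from independent sources. Arnon-Friedman, Portmann and Scholz [APS16] proved a similar result for quantum Markov chains. However, [CLW14] also identified an attack outside their model, called *quantum rushing*. The adversary sees the honest part of a public string $Y$, measures its side information about a private source $X$, and then chooses the rest of $Y$. Their analysis guesses the rushed bits, so each such bit doubles the error. They asked for a better method, and for a more general model in which extraction remains possible.

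Such a model has since emerged from the work of Aggarwal, Boddu, Jain and Obremski [ABJO21] and of Sandfuchs, Ferradini and Renner [SFR25].

**Definition 1.1 (informal).** Two parties share a pure state on registers $A_1,A_2$ and measure them to obtain $X$ and $Y$. This is an *entangled $(k_1,k_2)$-source* if $H_{\min}(X|A_2)\ge k_1$ and $H_{\min}(Y|A_1)\ge k_2$. An extractor is *strong* in a party if its output is nearly uniform given that party's outcome and entire register.

The inner product [CG88] and its multi-bit version [DEOR04] are secure for entangled sources when $k_1+k_2$ exceeds $n$ [ABJO21, SFR25]. The proofs are spectral, and so they stop at rate $1/2$.

For independent classical sources, Bourgain [Bou05] passed this barrier and Lewko [Lew19] reached rate $4/9$. Polylogarithmic entropy suffices for inverse polynomial error [CZ19]. Li [Li26] and Doron and Goodman [DG27] recently obtained negligible error at sublinear entropy. None of these results is known to extend to entangled sources. For example, the analyses in [Bou05, DG27] add several independent samples of a source, whereas a measurement on an entangled state cannot be repeated independently. Even the probabilistic method is unavailable, since there is no known way to take a union bound over measurements of unbounded dimension.

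It was therefore open whether *any* function extracts from two entangled sources of rate below $1/2$.

### 1.1 Sketch of Our Results

We show that such functions exist, and that they can be computed efficiently. Throughout, registers have arbitrary finite dimension, and "explicit" means computable in polynomial time.

**Theorem 1.2 (Two sources).** *Let $\alpha_1,\alpha_2\in(0,1)$ be constants such that*
$$\alpha_1+\alpha_2+\min(\alpha_1,\alpha_2)>1\qquad\text{or}\qquad\max(\alpha_1,\alpha_2)>1/2 .$$
*For all large $n$ there is an explicit extractor $\{0,1\}^n\times\{0,1\}^n\to\{0,1\}^m$ for entangled $(\alpha_1n,\alpha_2n)$-sources, with $m=\Omega(n)$ and error $2^{-m}$. It is strong in either party. In particular, both rates may be any constant above $1/3$.*

A third source removes the restriction on the rate.

**Theorem 1.3 (Three sources).** *For every constant $\alpha\in(0,1)$ and all large $n$ there is an explicit extractor $(\{0,1\}^n)^3\to\{0,1\}^m$ for entangled $(\alpha n,\alpha n,\alpha n)$-sources, with $m=\Omega(n)$ and error $2^{-m}$. It is strong in the first two parties jointly, and also strong in the third.*

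**Quantum rushing.** For sources of linear entropy, Theorem 1.2 handles rushing without guessing the rushed bits. If the private source has rate $1/3+\delta$, the adversary may rush a $2/3-\delta$ fraction of an otherwise uniform public string. If the private source has rate $1/2+\delta$, it may rush a $1-\delta$ fraction. See Section 7.

### 1.2 The Two-source Extractor

Suppose both rates are $1/3+\delta$. Write $x=(x_1,x_2)$ and $y=(y_1,y_2)$, with prefixes of about $2n/3$ bits. The suffixes are too short to hold all the entropy, so both prefixes have some. There are two cases.

- Both prefixes hold almost all the entropy of their sources. Then they have rate above $1/2$, and a bilinear function of the prefixes is unbiased.
- Some suffix has entropy given its prefix. Then that source is a block source, and a block+general source extractor applies.

We output the XOR of the functions for these cases. They do not interfere, because our block+general extractor reads the prefixes only through a short *bilinear* string $W(x_1,y_1)$.

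For entangled sources the cases occur in superposition. We separate them with the spectral splitting of König and Renner [KR11]. We then control the cross terms by showing that it suffices for one of the two vectors in an inner product to be a block source (Lemma 6.2).

The block+general extractor follows a classical plan. We condense both inputs and multiply all pairs of rows, as in [BKSSW05]. We then use the second block to merge the results, as in [Rao06, BRSW06], by alternating extraction [DP07].

### 1.3 Condensing against Quantum Side Information

This plan needs a condenser that is linear, has a constant number of seeds, and is quantum-proof. The sum-product condensers [BKSSW05, Zuc07] are nonlinear and have classical proofs. The linear condenser of Li and Zhong [LZ24] also rests on classical additive combinatorics. The quantum-proof extractors of Cheng and Wu [CW26] work at any constant rate, but use polynomially many seeds.

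Our condenser hashes constant-size blocks of the source, moves the hash values along the maps of a monotone expander [BY13], and adds the results. Dvir and Shpilka [DS11] used monotone maps to keep track of leading coordinates of subspaces. Here they keep track of the order in an entropy chain rule.

The difficulty is that a quantum source need not have a well-defined set of blocks that carry entropy. We show instead that its state vector is close to an *average* of bounded vectors, the $j$-th of which has entropy in block $j$ (Lemma 4.2). The expander is then applied to this vector-valued average.

### 1.4 Open Problems and Future Work

We do not know whether two entangled sources of rate $1/3$ or less admit an extractor. Our results also do not cover sublinear entropy, which is the regime of the network extractors in [CLW14]. Finally, our constants are very poor, and a practical construction would be useful for the randomness amplification protocols in [SFR25].

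**Organization.** Section 2 collects standard tools. Section 3 defines the model and reduces security to an operator inequality. Section 4 constructs the condenser, Section 5 the block+general extractor, and Section 6 the two-source extractor. Section 7 treats quantum rushing.

## 2 Preliminary

Logarithms are binary. We write $[z]_a$ for the first $a$ bits of $z$, and $\chi_t(z)=(-1)^{t\cdot z}$. Expectations over finite sets are uniform. The fields $\mathbb F_{2^r}$ can be constructed in deterministic polynomial time [Sho90].

### 2.1 Quantum Information

The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$, and $\langle U,V\rangle=\operatorname{tr}U^*V$. Inverses are taken on the support. For Hermitian $H$, we write $H_+$ for its positive part and $\mathbf 1[H>\lambda]$ for a spectral projector.

A cq state is a family $(\rho_x)$ of positive operators on a register $B$, with $\rho_B=\sum_x\rho_x$ of trace one. It has $H_{\min}(X|B)\ge k$ if $\rho_x\le2^{-k}\sigma$ for some density operator $\sigma$ and all $x$. The conditional von Neumann entropy is $H(X|B)$.

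We identify a bipartite vector with its coefficient matrix $\psi$. If the first party measures projectors $\Pi_x$, the resulting cq state is $(\psi^*\Pi_x\psi)$, up to a transpose that affects no entropy or norm.

We use two standard facts. First, if $Z$ takes values in a finite abelian group, Fourier inversion gives
$$\|\rho_{ZB}-U\otimes\rho_B\|_1\le\sum_{\chi\ne1}\Big\|\sum_z\chi(z)\rho_z\Big\|_1, \tag{2.1}$$
where $U$ is the uniform state. Second, data processing for relative entropy gives, for every projector $P$,
$$D(\rho\|\sigma)\ge\operatorname{tr}(P\rho)\log\frac1{\operatorname{tr}(P\sigma)}-1. \tag{2.2}$$

The next three lemmas are standard smoothing arguments; compare [DR09].

**Lemma 2.1.** *Suppose that measuring $\{\Pi_x\}$ on the first half of a unit vector $\psi$ gives $H_{\min}(X|B)\ge k$. For every $a\ge0$ there is a projector $P$ on the first half with $\|\Pi_xP\|^2\le2^{a-k}$ for all $x$, and $\|(I-P)\psi\|_2^2\le2^{-a}$.*

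**Proof.** Write $\psi=V\rho^{1/2}$, with $V$ an isometry on the support of $\rho$. Then $V^*\Pi_xV\le2^{-k}\Gamma$, where $\Gamma=\rho^{-1/2}\sigma\rho^{-1/2}$ satisfies $\operatorname{tr}\rho\Gamma\le1$. Take $P=V\,\mathbf 1[\Gamma\le2^a]\,V^*$ and apply Markov's inequality. ∎

**Lemma 2.2.** *Let $0\le P\le Q+\Delta$ with $Q,\Delta\ge0$, and put $G=(Q+\Delta)^{-1}Q$. Then $G^*PG\le Q$ and $(I-G)^*P(I-G)\le\Delta$. If $Q$ is a positive multiple of $I$, then $0\le G\le I$.*

**Proof.** With $S=Q+\Delta$, we have $G^*SG=QS^{-1}Q\le Q$ and $(I-G)^*S(I-G)=\Delta S^{-1}\Delta\le\Delta$. The last claim is immediate. ∎

**Lemma 2.3.** *If $Z$ has $\ell$ bits and $a<\ell$, then*
$$\sum_z\operatorname{tr}(\rho_z-2^{-a}\rho_B)_+\le\frac{\ell-H(Z|B)+1}{\ell-a}.$$

**Proof.** Let $P$ project onto the positive part of $\rho_{ZB}-2^{-a}I\otimes\rho_B$. The left side is at most $\operatorname{tr}P\rho_{ZB}$, and $\operatorname{tr}P(U\otimes\rho_B)\le2^{a-\ell}$. Apply (2.2) to $D(\rho_{ZB}\|U\otimes\rho_B)=\ell-H(Z|B)$. ∎

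### 2.2 Hashing

A family $(F_s)$ of $\mathbb F_2$-linear maps is *$\nu$-biased* if $\mathbb E_s\chi_t(F_s(x))\in[0,\nu]$ for all $t\ne0$ and $x\ne0$. We use two examples.

- The maps $x\mapsto[sx]_a$, with $s$ and $x$ in the same binary field, are $0$-biased.
- Let $x$ have at most $n$ bits, read as a polynomial over $\mathbb F_{2^{d/2}}$. For a $d$-bit seed $s=(s',s'')$ and $a\le d/2$, put $\mathrm{Hash}_a(x,s)=[s''\,x(s')]_a$. This family is $n2^{-d/2}$-biased, since the expectation equals $\Pr[x(s')=0]$.

The following is a form of the leftover hash lemma of [TSSR11].

**Lemma 2.4.** *Let $(F_s)$ be $\nu$-biased. If $0\le\rho_x\le2^{-k}\sigma$ and $\sum_x\rho_x\le\sigma$, then for $t\ne0$,*
$$\mathbb E_s\Big\|\sum_x\chi_t(F_s(x))\rho_x\Big\|_1\le\operatorname{tr}\sigma\cdot\sqrt{2^{-k}+\nu}.$$

**Proof.** Put $u_x=\sigma^{-1/4}\rho_x\sigma^{-1/4}\ge0$. By Hölder's inequality, the trace norm is at most $(\operatorname{tr}\sigma)^{1/2}\|\sum_x\chi_t(F_s(x))u_x\|_2$. The mean square of the last norm is at most
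$$\sum_x\operatorname{tr}u_x^2+\nu\operatorname{tr}\Big(\sum_xu_x\Big)^2\le(2^{-k}+\nu)\operatorname{tr}\sigma.\qquad∎$$

### 2.3 Monotone Expanders

A *monotone map* on $[T]$ is a strictly increasing function from a subset of $[T]$ to $[T]$.

**Theorem 2.5 ([BY13]).** *There are constants $c_0>0$ and $d_0$ such that, for all large $T$, there are explicit monotone maps $\pi_1,\dots,\pi_{d_0}$ on $[T]$ with $|\bigcup_a\pi_a(S)|\ge(1+c_0)|S|$ whenever $|S|\le T/2$.*

**Corollary 2.6.** *For every $\zeta>0$ there are a constant $M$ and, for all large $T$, an explicit constant-size multiset $\mathcal P$ of monotone maps with the following property. The matrix*
$$A(i,j)=M\Pr_{\pi\in\mathcal P}[\pi(i)=j]$$
*is within $\zeta$, in operator norm, of the matrix with all entries $1/T$.*

**Proof.** List the $2d_0$ maps $\pi_a^{\pm1}$, the identity on the complement of each of their domains, and $2d_0$ copies of the full identity. Add their $0/1$ matrices and divide by $4d_0$. The result $A_0$ is a lazy symmetric stochastic matrix with conductance at least $c_0/(4d_0)$. By Cheeger's inequality, a constant power $A_0^h$ is within $\zeta$ of the uniform matrix. Let $\mathcal P$ consist of all $(6d_0)^h$ compositions of $h$ listed maps, and put $M=(3/2)^h$. ∎

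## 3 Adversarial Model

**Definition 3.1.** An *entangled $(k_1,\dots,k_p)$-source* is a unit vector on registers $A_1,\dots,A_p$, together with a projective measurement on each $A_i$ with outcome $X_i$. We require $H_{\min}(X_i|A_{-i})\ge k_i$, where $A_{-i}$ denotes all other registers before they are measured.

For $S\subset[p]$, a function $\mathrm{Ext}$ is an *$S$-strong extractor with error $\varepsilon$* if, for every such source, its output $Z$ satisfies
$$\tfrac12\|\rho_{ZX_SA_S}-U\otimes\rho_{X_SA_S}\|_1\le\varepsilon$$
after all the measurements.

**Special cases.** General measurements reduce to projective ones by dilation. In the two-process model of [SFR25], channels $A\to XS$ and $B\to YT$ act on a pure state, with $H_{\min}(X|SB)\ge k_1$ and $H_{\min}(Y|A)\ge k_2$. Dilating the channels and giving $S$ to the second party produces an entangled $(k_1,k_2)$-source. Hence our two-source extractor is also a strong two-process extractor for such channels. Section 7 covers the models of [CLW14].

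### Flat instruments

An *instrument* is a family $K=(K_x)$ of operators between two fixed spaces with $\sum_xK_x^*K_x\le I$. For a function $L$, it is *$(L,k)$-flat* if
$$\sum_{x:L(x)=z}K_x^*K_x\le2^{-k}I\quad\text{for all }z.$$
When $L$ is the identity we say *$k$-flat*. Stacking the operators with $L(x)=z$ into a column turns an $(L,k)$-flat instrument into a $k$-flat one with outcome $z$.

An instrument with outcomes $(x_1,x_2)$ is a *$(k,\kappa)$-block* instrument if $K_{x_1x_2}=C_{x_1x_2}R_{x_1}$, where $R$ is a $k$-flat instrument and each $(C_{x_1x_2})_{x_2}$ is a $\kappa$-flat instrument.

For a density operator $\rho$ and a function $f$ with $|f|\le1$, define
$$\begin{aligned}\mathrm{Bias}(f;K,K';N,N')&=\sum_{x,y}f(x,y)\,\big\langle K_x\rho^{1/2}N_y^*,\;K'_x\rho^{1/2}N_y'^*\big\rangle\\&=\sum_{x,y}f(x,y)\operatorname{tr}\big(\rho^{1/2}K_x^*K'_x\,\rho^{1/2}N_y'^*N_y\big).\end{aligned}\tag{3.1}$$
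Its modulus is at most one, by Cauchy–Schwarz. Up to complex conjugation, it is symmetric under exchanging the parties and under exchanging primed and unprimed instruments. Every bound on it below holds for all $\rho$.

**Lemma 3.2.** *Let $\mathrm{Ext}(x,y)$ have $m$ output bits, and let $a\ge0$.*

*(a) Suppose $|\mathrm{Bias}(\chi_t\circ\mathrm{Ext};K,K';N,N')|\le\varepsilon$ for all $t\ne0$, all $(k_1-a)$-flat $K,K'$, and all $(k_2-a)$-flat $N,N'$. Then $\mathrm{Ext}$ is $\{1\}$-strong and $\{2\}$-strong for entangled $(k_1,k_2)$-sources.*

*(b) Suppose $x=(x_1,x_2)$, and the same bound holds for all $(k_1-a,k_2-a)$-block $K,K'$ and $(k_3-a)$-flat $N,N'$. Then $\mathrm{Ext}$ is $\{1,2\}$-strong and $\{3\}$-strong for entangled $(k_1,k_2,k_3)$-sources.*

*In both cases the error is at most $2^m\varepsilon+6\cdot2^{-a/2}$.*

**Proof.** Apply Lemma 2.1 to each party, obtaining projectors $P_i$. Replacing the state $\psi$ by $\psi'=(\bigotimes_iP_i)\psi$ moves it by at most $3\cdot2^{-a/2}$. This changes the error by at most twice that amount.

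For (a), write $\psi=V\rho^{1/2}V'^{\mathsf T}$ with isometries $V,V'$. Apply (2.1), with the second party as side information. Each trace norm there equals
$$\sum_{x,y}\chi_t(\mathrm{Ext}(x,y))\,\langle\psi'|\,\Pi_x\otimes\Pi_y\Lambda_y\Pi_y\,|\psi'\rangle$$
for some contractions $\Lambda_y$. This is (3.1) with
$$K_x=K'_x=\Pi_xP_1V,\qquad N_y=\overline{\Pi_yP_2V'},\qquad N'_y=\overline{\Lambda_y}N_y .$$
These instruments have the required flatness. If the first party is the side information, the contractions multiply $K'_x$ instead.

For (b), group the first two parties. Then $K_{x_1x_2}=C_{x_2}R_{x_1}$ with $R_{x_1}=(\Pi_{x_1}P_1\otimes I)V$ and $C_{x_2}=I\otimes\Pi_{x_2}P_2$. Left multiplication by contractions preserves the block property, so the same argument applies. ∎

### Flattening an instrument

We call a family $(F_s)$ a *$(k\to a,\varepsilon)$-flattener* if, for every $k$-flat instrument $K$ and every density operator $\rho$,
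$$\mathbb E_s\sum_z\operatorname{tr}\big(\rho^{1/2}(T_{s,z}-2^{-a}I)\rho^{1/2}\big)_+\le\varepsilon,\qquad T_{s,z}=\sum_{x:F_s(x)=z}K_x^*K_x .$$
By (2.1) and Lemma 2.4 with $\sigma=\rho$,
$$\text{a }\nu\text{-biased family with }a\text{ output bits is a }\big(k\to a,\ 2^a\sqrt{2^{-k}+\nu}\big)\text{-flattener.}\tag{3.2}$$

A flattener gives an approximation of the instrument that is valid for all input states at once.

**Lemma 3.3.** *Let $(F_s)$ be a $(k\to a,\varepsilon)$-flattener with $\varepsilon>0$, and let $K$ be $k$-flat. There are operators $0\le G_{s,z}\le I$ such that $K^s_x=K_xG_{s,F_s(x)}$ satisfies*
$$\sum_{x:F_s(x)=z}K_x^{s*}K_x^s\le2^{-a}I,\qquad\mathbb E_s\sum_x(K_x-K^s_x)^*(K_x-K_x^s)\le2\varepsilon I .$$
*In particular, if $F_s$ has $a$ output bits, then $K^s$ is an $(F_s,a)$-flat instrument.*

**Proof.** Let $\mathcal S$ be the convex set of all operators $\mathbb E_s\sum_z\Delta_{s,z}$ with $\Delta_{s,z}\ge0$ and $T_{s,z}\le2^{-a}I+\Delta_{s,z}$. By Lemma 2.2, it suffices to find a member of $\mathcal S$ below $2\varepsilon I$.

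Suppose there is none. Separating $\mathcal S$ from $\{H:H<2\varepsilon I\}$ gives a density operator whose expectation is at least $2\varepsilon$ on all of $\mathcal S$. Mixing it with the maximally mixed state gives an invertible $\rho$ with $\operatorname{tr}\rho H\ge1.5\varepsilon$ for all $H\in\mathcal S$. But the choice
$$\Delta_{s,z}=\rho^{-1/2}\big(\rho^{1/2}(T_{s,z}-2^{-a}I)\rho^{1/2}\big)_+\rho^{-1/2}$$
gives a member with $\operatorname{tr}\rho H\le\varepsilon$, a contradiction. ∎

## 4 A Quantum-proof Linear Condenser

**Theorem 4.1.** *Fix $\delta,\eta\in(0,1)$ and $q=2^c$. There are constants $b,D$ such that the following holds for all large multiples $r$ of $c$. With $T=\lceil r/(bc)\rceil$, there are explicit $\mathbb F_q$-linear maps $L_1,\dots,L_D:\mathbb F_q^{r/c}\to\mathbb F_q^T$ such that every cq state with $H_{\min}(X|B)\ge\delta r$ satisfies*
$$\mathbb E_\omega\,H(L_\omega X|B)\ge(1-\eta)Tc .$$

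### 4.1 An averaging lemma

Let $x=(x_1,\dots,x_T)$ consist of $\beta$-bit blocks. In this section a *vector* is a family $\varphi=(\varphi_x)$ of operators on $B$, with $\|\varphi\|_2^2=\sum_x\|\varphi_x\|_2^2$. A unit vector defines the cq state $(\varphi_x^*\varphi_x)$.

Fix a function $\lambda(x)$, which we think of as leakage. The *past* of block $j$ is $p_j(x)=(x_{<j},\lambda(x))$. Define
$$\|\varphi\|_{(j)}^2=\min\Big\{\sum_p\operatorname{tr}\sigma_p\ :\ \sum_{x:\,p_j(x)=p,\ x_j=z}\varphi_x^*\varphi_x\le\sigma_p\ \text{ for all }p,z\Big\}.$$
For a unit vector, this is the probability of guessing block $j$ from its past and $B$. Its sublevel sets are closed and convex, because $\varphi\mapsto\varphi^*\varphi$ is operator convex.

**Lemma 4.2.** *Let $\delta,\varepsilon\in(0,1)$, $g=\varepsilon^2\delta/100$ and $\beta\ge1/g$, and let $T$ be large. Suppose $\lambda$ has at most $gT\beta$ bits, and $\psi$ is a unit vector with $H_{\min}(X|B)\ge\delta T\beta$. Then there are vectors $\varphi_1,\dots,\varphi_T$ with*
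$$\|\psi-\mathbb E_j\varphi_j\|_2\le\varepsilon,\qquad\|\varphi_j\|_2\le2/g,\qquad\|\varphi_j\|_{(j)}\le2^{-g\beta/2}/g .$$

**Proof.** Let $\mathcal C$ be the set of averages $\mathbb E_j\varphi_j$ with $\|\varphi_j\|_2\le2$ and $\|\varphi_j\|_{(j)}^2\le2^{-g\beta}$. It is compact and convex, and contains $0$. Suppose $\psi$ is at distance more than $\varepsilon$ from $g^{-1}\mathcal C$. Then some unit vector $\theta$ satisfies
$$\operatorname{Re}\langle\theta,\psi\rangle>\varepsilon+g^{-1}\max_{\varphi\in\mathcal C}\operatorname{Re}\langle\theta,\varphi\rangle.\tag{4.1}$$
We show that the maximum is at least $g$, which is a contradiction.

*(Step 1): $\theta$ has linear von Neumann entropy.* View vectors as block columns, and let $\Pi_x$ select block $x$. Lemma 2.1 gives a projector $P$ with
$$\|\Pi_xP\|^2\le2^{-\delta T\beta/2},\qquad\|(I-P)\psi\|_2\le\varepsilon/2 .$$
By (4.1), $\|P\theta\|_2\ge\varepsilon/2$. Put $\tau=\theta\theta^*$ and $\tau'=\sum_x\Pi_x\tau\Pi_x$. For the cq state of $\theta$, we have $H(B)=H(\tau)$ and $H(XB)=H(\tau')$. Also $\operatorname{tr}P\tau'\le2^{-\delta T\beta/2}$. Hence (2.2) gives
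$$H(X|B)_\theta=D(\tau\|\tau')\ge\varepsilon^2\delta T\beta/8-1 .$$
Conditioning on $\lambda$ costs at most $gT\beta$. By the chain rule, the entropies $H_j=H(X_j|p_j(X),B)_\theta$ satisfy $\mathbb E_jH_j\ge4g\beta$.

*(Step 2): $\theta$ correlates with $\mathcal C$.* Fix $j$. Let $\tau_{p,z}$ be the sum of $\theta_x^*\theta_x$ over the $x$ with $p_j(x)=p$ and $x_j=z$, and let $\tau_p=\sum_z\tau_{p,z}$. Put
$$\Delta_{p,z}=(\tau_{p,z}-2^{-g\beta}\tau_p)_+,\qquad e_j=\sum_{p,z}\operatorname{tr}\Delta_{p,z}\le1 .$$
Lemma 2.3 gives $\mathbb E_je_j\le(1-3g)/(1-g)\le1-2g$.

Apply Lemma 2.2 to $\tau_{p,z}\le2^{-g\beta}\tau_p+\Delta_{p,z}$, and set $(\varphi_j)_x=\theta_xG_{p_j(x),x_j}$. Then $\|\varphi_j\|_{(j)}^2\le2^{-g\beta}$ and $\|\theta-\varphi_j\|_2^2\le e_j$. It follows that $\|\varphi_j\|_2\le2$ and $2\operatorname{Re}\langle\theta,\varphi_j\rangle\ge1-e_j$. Thus $\mathbb E_j\varphi_j\in\mathcal C$ has real inner product at least $g$ with $\theta$. ∎

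The next lemma requires entropy from only one of two vectors.

**Lemma 4.3.** *Let the blocks lie in $\mathbb F_q^b$, and let $\chi$ be a nontrivial additive character of $\mathbb F_q$. For all vectors $\varphi,\psi$,*
$$\mathbb E_{s\in\mathbb F_q^b}\sum_p\Big\|\sum_{x:p_j(x)=p}\chi(s\cdot x_j)\,\varphi_x^*\psi_x\Big\|_1\le\|\varphi\|_{(j)}\|\psi\|_2 .$$

**Proof.** Stack the components with past $p$ and $x_j=z$ into columns $\varphi_{p,z}$ and $\psi_{p,z}$. Let $(\sigma_p)$ attain $\|\varphi\|_{(j)}$, so that $\|\sigma_p^{-1/2}\varphi_{p,z}^*\|\le1$. By Hölder's inequality and orthogonality of characters, the expected term for $p$ is at most
$$(\operatorname{tr}\sigma_p)^{1/2}\Big(\sum_z\|\sigma_p^{-1/2}\varphi_{p,z}^*\psi_{p,z}\|_2^2\Big)^{1/2}\le(\operatorname{tr}\sigma_p)^{1/2}\Big(\sum_z\|\psi_{p,z}\|_2^2\Big)^{1/2}.$$
Sum over $p$ using Cauchy–Schwarz. ∎

### 4.2 Condenser construction and its security

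We choose constants in the following order.

1. Take $\varepsilon$ small in terms of $q$ and $\eta$, and let $g$ be the constant of Lemma 4.2 for $(\delta/2,\varepsilon)$.
2. Take $\mathcal P$ and $M$ from Corollary 2.6 with $\zeta=g\varepsilon/2$.
3. Take an integer $v\ge(2M/(g\varepsilon))^2$.
4. Take an integer $b\ge v/g$ so large that $\beta=bc$ satisfies $M2^{-g\beta/2}/g\le\varepsilon$.

> **Condenser $L_\omega$.**
> Pad $x$ with zeros to $(x_1,\dots,x_T)\in(\mathbb F_q^b)^T$. The seed is $\omega=(\pi_u,s_u)_{u\in[v]}\in(\mathcal P\times\mathbb F_q^b)^v$. The $i$-th output symbol is
> $$O_i=\sum_{u:\ \pi_u(i)\text{ is defined}}s_u\cdot x_{\pi_u(i)} .$$

The number of seeds is the constant $D=(|\mathcal P|q^b)^v$.

**Proof of Theorem 4.1.** Put $\psi_x=\rho_x^{1/2}$. Its min-entropy is at least $(\delta/2)T\beta$. For each $u$, let
$$\lambda_u(x)=(s_{u'}\cdot x_j)_{u'\ne u,\ j\in[T]} .$$
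This has at most $vTc\le gT\beta$ bits. Lemma 4.2, applied with leakage $\lambda_u$, gives vectors $\varphi_{u,j}$. They depend on the seeds $s_{u'}$ with $u'\ne u$, but not on $s_u$ or on any of the monotone maps. Define
$$\Phi_i=\frac Mv\sum_{u:\ \pi_u(i)\text{ is defined}}\varphi_{u,\pi_u(i)} .$$

*The vector $\Phi_i$ approximates $\psi$.* Fix all the $s_u$. Then $\Phi_i$ is an average of $v$ independent random vectors of norm at most $2M/g$. The $u$-th has mean $\sum_jA(i,j)\varphi_{u,j}$. By Corollary 2.6, this mean is within $2\zeta/g$ of $\mathbb E_j\varphi_{u,j}$, in root mean square over $i$. Therefore
$$\mathbb E_{\omega,i}\|\psi-\Phi_i\|_2\le\varepsilon+\frac{2\zeta}g+\frac{2M}{g\sqrt v}\le3\varepsilon.\tag{4.2}$$

*Each output symbol is nearly unbiased on average.* Fix a nontrivial character $\chi$, and let
$$\mathsf b_i=\sum_o\Big\|\sum_{x:O_{<i}(x)=o}\chi(O_i(x))\rho_x\Big\|_1 .$$
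For suitable unitaries $V_o$, we have $\mathsf b_i=\langle\psi,\theta\rangle$, where $\theta_x=\chi(O_i(x))\,\psi_xV_{O_{<i}(x)}$ is a unit vector.

Consider a term $\varphi_{u,j}$ of $\Phi_i$, so that $j=\pi_u(i)$. Since $\pi_u$ is increasing, both $O_{<i}$ and $O_i-s_u\cdot x_j$ are functions of the past $p=(x_{<j},\lambda_u(x))$. Hence
$$|\langle\varphi_{u,j},\theta\rangle|\le\sum_p\Big\|\sum_{x:p_j(x)=p}\chi(s_u\cdot x_j)\,(\varphi_{u,j})_x^*\,\psi_x\Big\|_1 .$$
By Lemma 4.3, the right side has expectation at most $2^{-g\beta/2}/g$ over $s_u$. So $\mathbb E|\langle\Phi_i,\theta\rangle|\le\varepsilon$. With (4.2), this gives $\mathbb E_{\omega,i}\mathsf b_i\le4\varepsilon$.

By (2.1), $O_i$ has average trace distance at most $2q\varepsilon$ from uniform given $(O_{<i},B)$. The Alicki–Fannes inequality [AF04] says that $H(O_i|O_{<i}B)$ is uniformly continuous in trace distance, with a modulus depending only on $q$. Thus, by Markov's inequality, $\mathbb E_{\omega,i}H(O_i|O_{<i}B)\ge(1-\eta)c$ when $\varepsilon$ is small enough. Summing over $i$ proves the theorem. ∎

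**Corollary 4.4.** *For all constants $\delta\in(0,1)$ and $q=2^c$, and all large multiples $r$ of $c$, there is an explicit $(\delta r\to0.9\ell,\ 1/50)$-flattener on $r$ bits. It consists of a constant number $D$ of $\mathbb F_q$-linear maps with $\ell\ge r/b$ output bits, where $b$ is a constant.*

**Proof.** Use Theorem 4.1 with $\delta/2$ and $\eta=10^{-3}$, and put $\ell=Tc$. Given a $\delta r$-flat $K$, add $2^{-r}(I-\sum_xK_x^*K_x)$ to each $K_x^*K_x$ to obtain operators $Q_x$ summing to $I$. The cq state $(\rho^{1/2}Q_x\rho^{1/2})$ has marginal $\rho$ and min-entropy at least $\delta r-1$. By Lemma 2.3, the flattener error for $(Q_x)$ is at most $(\eta\ell+1)/(0.1\ell)\le1/50$. The error for $K$ is no larger, since $H\mapsto\operatorname{tr}H_+$ is monotone. ∎

## 5 A Block+General Source Extractor

Fix constants $\delta\in(0,1)$ and $q=2^c$, and let $n$ be large. The inputs are $x=(x_1,x_2)$ and $y=(y_1,y_2)$. The strings $x_1,y_1$ have $r$ bits, where $c$ divides $r$ and $\delta n\le r\le n$. The strings $x_2,y_2$ have at most $n$ bits, and $y_2$ may be empty.

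Let $L_1,\dots,L_D$ be the flattener of Corollary 4.4 for $\delta/2$. Identify its range with $\mathbb F_{2^\ell}$ as an $\mathbb F_q$-vector space. Number the pairs $(i,j)\in[D]^2$ by $e\in[J]$, where $J=D^2$. Put
$$m=\lfloor\gamma n\rfloor,\qquad a_e=100^em,\qquad d=100^{J+1}m,\qquad w_e=100^{3J+2-e}m .$$
Choose the constant $\gamma>0$ so small that $w_1\le\min(\delta n,\ell)/100$. The lengths $a_e$ increase with $e$, while the $w_e$ decrease.

> **Block+general extractor $h(x_2,W(x_1,y_1))$.**
> 1. For each $e=(i,j)$, let $W_e=[L_ix_1\cdot L_jy_1]_{w_e}$. Let $W(x_1,y_1)=(W_1,\dots,W_J)$.
> 2. Let $S_e=[W_e]_d$ and $U_e=\mathrm{Hash}_{a_e}(x_2,S_e)$.
> 3. Output $h(x_2,W)=\bigoplus_e\mathrm{Hash}_m(W_e,U_e)$.

The length $|W|$ is at most $\delta n/50$. Call a function *admissible* if it has the form
$$f(x,y)=\vartheta(x_1,y)\,\chi_t\big(h(x_2,W(x_1,y_1))\big),\qquad t\ne0,\quad|\vartheta|\le1 .$$

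**Theorem 5.1.** *If $f$ is admissible, $K,K'$ are $(\delta n,\delta n)$-block instruments, and $N,N'$ are $(y_1,\delta n)$-flat, then $|\mathrm{Bias}(f;K,K';N,N')|\le2^{-8m}$.*

Write $K=CR$ and $K'=C'R'$. We first treat the case in which one pair of rows is good for all four instruments.

**Lemma 5.2.** *Suppose $R,R'$ are $(L_i,0.9\ell)$-flat instruments, $C,C'$ are $\delta n$-flat for each $x_1$, and $N,N'$ are $(L_jy_1,0.9\ell)$-flat. Then $|\mathrm{Bias}(f;CR,C'R';N,N')|\le2^{-9m}$ for every admissible $f$.*

**Proof.** Let $e=(i,j)$. We modify the vector $(C_{x_1x_2}R_{x_1}\rho^{1/2}N_y^*)_{x,y}$ twice, and do the same to the primed vector.

*(Step 1): make $W_e$ flat.* Apply (3.2) and Lemma 3.3 to $N$, viewed as an instrument with outcome $L_jy_1$, and to the family of multiplications by $z\in\mathbb F_{2^\ell}$. We obtain instruments $N^z$ that are $([z\cdot L_jy_1]_{w_e},w_e)$-flat. In component $(x,y)$, replace $N_y$ by $N_y^z$ with $z=L_ix_1$. By the flatness of $R$, the squared change is at most
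$$2^{-0.9\ell}\sum_{z,y}\|(N_y-N^z_y)\rho^{1/2}\|_2^2\le2^{0.1\ell}\cdot2^{1+w_e-0.45\ell}\le2^{-20m}.$$
For each fixed $x_1$, the second party's instrument is now $(W_e,w_e)$-flat. It is therefore also $(S_e,d)$-flat.

*(Step 2): make $U_e$ flat.* For each $x_1$, apply (3.2) and Lemma 3.3 to $C$ and $\mathrm{Hash}_{a_e}$, obtaining instruments $C^s$. Replace $C$ by $C^s$ with $s=S_e(x_1,y_1)$. By the flatness of $S_e$, the squared change is at most
$$\sum_{x_1}\mathbb E_s\sum_{x_2}\|(C_{x_1x_2}-C^s_{x_1x_2})R_{x_1}\rho^{1/2}\|_2^2\le2^{1+a_e}\sqrt{2^{-\delta n}+n2^{-d/2}}\le2^{-20m}.$$
All the vectors have norm at most one. So the two steps change the bias by at most $4\cdot2^{-10m}$. We now drop the superscripts.

*(Step 3): isolate term $e$.* Fix $x_1$, and put
$$Z=R_{x_1}\rho^{1/2},\qquad Z'=R'_{x_1}\rho^{1/2},\qquad\sigma=Z^*Z+Z'^*Z' .$$
Partition the strings $y$ by the value $u=(S_1,\dots,S_J,(W_{e'})_{e'>e})$, which has $|u|\le w_e/2$ bits. Given $u$, every $U_{e'}$ is a function of $x_2$. Partition the strings $x_2$ by the value $v=(U_{e'})_{e'<e}$, which has at most $a_e/50$ bits.

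Given $(u,v)$, the terms of $h$ with $e'<e$ depend only on $y$, and those with $e'>e$ depend only on $x_2$. Hence
$$f=\xi(x_2)\,\xi'(y)\,\chi_t(\mathrm{Hash}_m(W_e,U_e))$$
with $|\xi|,|\xi'|\le1$. The contribution of $(x_1,u,v)$ is $\sum_{s\in\{0,1\}^{a_e}}\operatorname{tr}(Z^*A_sZ'H_s)$, where
$$A_s=\sum_{x_2:\ v,\ U_e=s}\xi(x_2)\,C_{x_1x_2}^*C'_{x_1x_2},\qquad H_s=\sum_{y:\ u}\chi_t(\mathrm{Hash}_m(W_e,s))\,\xi'(y)\,N_y'^*N_y .$$
Step 2 gives $\|A_s\|\le2^{-a_e}$. So this contribution has modulus at most
$$\mathbb E_s\|Z'H_sZ^*\|_1\le\mathbb E_s\|\sigma^{1/2}H_s\sigma^{1/2}\|_1 .$$

Now fix $v$ and sum over $u$. By polarization,
$$\xi'(y)N_y'^*N_y=\sum_{p=0}^3\mathrm i^{-p}M_y^{(p)*}M_y^{(p)},\qquad M_y^{(p)}=\tfrac12\big(N'_y+\mathrm i^p\xi'(y)N_y\big).$$
Each $M^{(p)}$ is a $(W_e,w_e)$-flat instrument. For a fixed $p$, define
$$\rho_{u,w}=\sum_{y:\ u,\ W_e=w}\sigma^{1/2}M_y^{(p)*}M_y^{(p)}\sigma^{1/2},\qquad\sigma_u=2^{-|u|}\sigma+\sum_w\rho_{u,w} .$$
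Then $\rho_{u,w}\le2^{-w_e/2}\sigma_u$, $\sum_w\rho_{u,w}\le\sigma_u$, and $\sum_u\operatorname{tr}\sigma_u\le2\operatorname{tr}\sigma$.

Apply Lemma 2.4 for each $u$, and sum over $u$, $p$, $v$ and $x_1$. Since $\sum_{x_1}\operatorname{tr}\sigma\le2$, the total is at most
$$16\cdot2^{a_e/50}\sqrt{2^{-w_e/2}+n2^{-a_e/2}}\le2^{-20m}.$$
Adding the error from Steps 1 and 2 proves the lemma. ∎

The condenser has only constant error. We reduce its contribution to an exponentially small one by applying it again to its own error terms.

**Proof of Theorem 5.1.** First suppose that $N,N'$ are both $(L_jy_1,0.9\ell)$-flat for some $j$. Let $\mu(k)\le1$ be the supremum of the modulus of the bias over all such $N,N'$, all $\rho$, all admissible $f$, and all $(k,\delta n)$-block $K,K'$.

Let $k\ge\delta n/2$. Apply Lemma 3.3 to $R$ and the flattener $(L_i)$. This gives $R=R^i+E^i$ with
$$\mathbb E_i\sum_{x_1}E^{i*}_{x_1}E^i_{x_1}\le I/25,\qquad\|E^i_{x_1}\|\le\|R_{x_1}\| .$$
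Moreover, $R^i/(2\sqrt D)$ is an $(L_i,0.9\ell)$-flat instrument. Decompose $R'$ in the same way. Writing $Q=C^*C'$ and suppressing outcomes, we have
$$R^*QR'=\mathbb E_i\big[R^{i*}QR'^i\big]+\mathbb E_i\big[E^{i*}QR'\big]+\mathbb E_i\big[R^*QE'^i\big]-\mathbb E_i\big[E^{i*}QE'^i\big].$$
By Lemma 5.2, the first term contributes at most $4D\,2^{-9m}$.

For the other terms, stack over $i$. The columns $5D^{-1/2}(E^i_{x_1})_i$ form a $(k-5)$-flat instrument. So do the columns $D^{-1/2}(R_{x_1})_i$, and likewise for the primed families. Following any of them by $I_D\otimes C$ or $I_D\otimes C'$ gives a $(k-5,\delta n)$-block instrument. Hence
$$\mu(k)\le4D\,2^{-9m}+\big(\tfrac15+\tfrac15+\tfrac1{25}\big)\mu(k-5)\le4D\,2^{-9m}+\tfrac12\mu(k-5).$$
Since $45m\le\delta n/2$, we may iterate $9m$ times. We get $\mu(\delta n)\le9D\,2^{-9m}$.

Now let $\mu'(k)$ be the supremum over $(\delta n,\delta n)$-block $K,K'$ and arbitrary $(y_1,k)$-flat $N,N'$. The same decomposition, applied to $N$ and $N'$, gives
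$$\mu'(k)\le4D\,\mu(\delta n)+\tfrac12\mu'(k-5)\qquad\text{for }k\ge\delta n/2 .$$
Thus $\mu'(\delta n)\le81D^22^{-9m}\le2^{-8m}$. ∎

### Instantiation

**Proof of Theorem 1.3.** Take $c=1$, $r=n$ and $\delta=\alpha/2$, and output $h(x_2,W(x_1,x_3))$. By Theorem 5.1 and Lemma 3.2(b) with $a=\delta n$, the error is at most $2^{-7m}+6\cdot2^{-\delta n/2}\le2^{-m}$. ∎

## 6 The Two-source Extractor and its Security

### 6.1 Splitting a source

The first lemma is the splitting of [KR11], stated for instruments.

**Lemma 6.1.** *Let $K$ be $k$-flat and $(x_1,k')$-flat. For every $\kappa$, we can write $K=K^{\rm pre}+K^{\rm blk}$, where $K^{\rm pre}$ is an $(x_1,\max(k',k-\kappa))$-flat instrument and $K^{\rm blk}$ is a $(k',\kappa)$-block instrument.*

**Proof.** For each $x_1$, put $Q=\sum_{x_2}K_x^*K_x$ and $\Pi=\mathbf 1[Q>2^{\kappa-k}]$. Let $K^{\rm pre}_x=K_x(I-\Pi)$ and $K_x^{\rm blk}=K_x\Pi$. The first has marginal $Q(I-\Pi)$, as required. The second factors as $C_xR_{x_1}$ with $R_{x_1}=Q^{1/2}\Pi$ and $C_x=K_x\Pi Q^{-1/2}$. Here $\sum_{x_2}C_x^*C_x=\Pi$ and $\|C_x\|^2\le2^{-\kappa}$. ∎

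The next lemma handles cross terms between the two parts. We keep the parameters of Section 5.

**Lemma 6.2.** *Let $f$ be admissible, and let $N,N'$ be $(y_1,\delta n)$-flat. Suppose one of $K,K'$ is a $(\delta n,3\delta n)$-block instrument, and the other is $(x_1,\delta n)$-flat. Then $|\mathrm{Bias}(f;K,K';N,N')|\le2^{1-8m}$.*

**Proof.** By symmetry, let $K=CR$ be the block instrument. Write $K'=C'R'$, where $R'_{x_1}=(\sum_{x_2}K_x'^*K'_x)^{1/2}$ is $\delta n$-flat and $C'$ is an instrument for each $x_1$.

Fix $x_1$, and regard $C'$ as a column indexed by $x_2$. For each possible value $w$ of $W$, define the column
$$V_w=\big(\chi_t(h(x_2,w))\,C_{x_1x_2}\big)_{x_2}.$$
The bias equals
$$\sum_{x_1,w}\operatorname{tr}\big(\rho^{1/2}R_{x_1}^*\,V_w^*C'\,R'_{x_1}\rho^{1/2}B_{x_1,w}\big),\qquad B_{x_1,w}=\sum_{y:W=w}\vartheta(x_1,y)N_y'^*N_y ,$$
and $\|B_{x_1,w}\|\le1$. It depends on $C'$ only through the operators $V_w^*C'$. We therefore project $C'$ onto the directions that these operators detect. Put
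$$\Gamma=\sum_wV_wV_w^*,\qquad P=\mathbf 1[\Gamma>2^{-\delta n}],\qquad C''=PC' .$$

We have $\|V_w^*(I-P)\|\le2^{-\delta n/2}$. By Cauchy–Schwarz over $x_1$, replacing $C'$ with $C''$ changes the bias by at most $2^{|W|-\delta n/2}\le2^{-8m}$.

Let $\Pi_{x_2}$ select block $x_2$. Since $P\le2^{\delta n}\Gamma$,
$$\|C''_{x_2}\|^2\le\|\Pi_{x_2}P\Pi_{x_2}\|\le2^{\delta n}\,2^{|W|}\,2^{-3\delta n}\le2^{-\delta n}.$$
Also $C''^*C''\le I$. Thus $C''R'$ is a $(\delta n,\delta n)$-block instrument, and Theorem 5.1 applies. ∎

### 6.2 A bilinear term that $W$ cannot cancel

Identify $\{0,1\}^r=\mathbb F_q^{r/c}$ with $\mathbb F_{2^r}$ as an $\mathbb F_q$-vector space, and let $\operatorname{Tr}$ be the trace to $\mathbb F_2$. We use a standard fact about semilinear maps.

**Lemma 6.3.** *Let $t'\in\mathbb F_{2^r}$ be nonzero, let $M$ be $\mathbb F_q$-linear, and put $\Lambda(x)=t'x^2+Mx$. The matrix $\big((-1)^{\operatorname{Tr}(\Lambda(x)y)}\big)_{x,y\in\mathbb F_{2^r}}$ has operator norm at most $2^{(r+r/c)/2}$.*

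**Proof.** The map $\Lambda$ is additive, and the squared norm equals $2^r|\ker\Lambda|$. It suffices to show that $\mathbb F_2$-independent elements of $\ker\Lambda$ are $\mathbb F_q$-independent.

In a smallest counterexample, $z_j=\sum_{i<j}c_iz_i$, where $c_i\in\mathbb F_q$ and $z_1,\dots,z_{j-1}$ are $\mathbb F_q$-independent. Using $Mz_i=t'z_i^2$, we get
$$0=\Lambda(z_j)=t'\sum_{i<j}(c_i^2+c_i)z_i^2 .$$
Squaring is an automorphism that preserves $\mathbb F_q$, so the $z_i^2$ are $\mathbb F_q$-independent. Hence every $c_i$ lies in $\mathbb F_2$, a contradiction. ∎

### 6.3 Extractor construction

**Proof of Theorem 1.2.** Let $\alpha=\min(\alpha_1,\alpha_2)$.

*Case 1: $\alpha_1+\alpha_2+\alpha>1$.* Choose $0<\delta\le\alpha/10$ with $\alpha_1+\alpha_2+\alpha\ge1+20\delta$, and an integer $c\ge1/\delta$. Let $r$ be a multiple of $c$ with
$$(1-\alpha+4\delta)n\le r\le(1-\alpha+5\delta)n .$$
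Use Section 5 with these values of $\delta$, $c$ and $r$.

> **Two-source extractor $\mathrm{Ext}$.**
> Write $x=(x_1,x_2)$ and $y=(y_1,y_2)$, with $x_1,y_1\in\mathbb F_{2^r}$. Output
> $$\mathrm{Ext}(x,y)=[x_1^2\,y_1]_m\ \oplus\ h\big(x_2,W(x_1,y_1)\big)\ \oplus\ h\big(y_2,W(y_1,x_1)\big).$$

Fix $t\ne0$ and let $f=\chi_t\circ\mathrm{Ext}$. The function $f$ is admissible, and it remains so when the parties are exchanged.

Let $K,K'$ be $(\alpha_1-\delta)n$-flat, and let $N,N'$ be $(\alpha_2-\delta)n$-flat. The suffixes have at most $(\alpha-4\delta)n$ bits. So all four instruments are flat on their prefixes at level $3\delta n$. Split each by Lemma 6.1 with $\kappa=3\delta n$. Omitting $f$ from the notation,
$$\begin{aligned}\mathrm{Bias}(K,K';N,N')={}&\mathrm{Bias}(K^{\rm blk},K';N,N')+\mathrm{Bias}(K^{\rm pre},K'^{\rm blk};N,N')\\&+\mathrm{Bias}(K^{\rm pre},K'^{\rm pre};N^{\rm blk},N')+\mathrm{Bias}(K^{\rm pre},K'^{\rm pre};N^{\rm pre},N'^{\rm blk})\\&+\mathrm{Bias}(K^{\rm pre},K'^{\rm pre};N^{\rm pre},N'^{\rm pre}).\end{aligned}$$
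Lemma 6.2 bounds each of the first four terms by $2^{1-8m}$.

For the last term, sum over the $2^{2|W|}$ possible values $(w,w')$ of $(W(x_1,y_1),W(y_1,x_1))$. Expand the indicator of each value as an average of signed characters. Each $L_i$ is $\mathbb F_q$-linear, so every parity of the bits of these two strings is the trace to $\mathbb F_2$ of an $\mathbb F_q$-bilinear form in $(x_1,y_1)$. It can therefore be written as $\operatorname{Tr}((Mx_1)y_1)$ with $M$ being $\mathbb F_q$-linear. Also $t\cdot[x_1^2y_1]_m=\operatorname{Tr}(t'x_1^2y_1)$ for some $t'\ne0$.

The last term is thus at most $2^{2|W|}$ times the largest value of
$$\Big|\sum_{x_1,y_1}(-1)^{\operatorname{Tr}(\Lambda(x_1)y_1)}\operatorname{tr}\big(A_{x_1}\rho^{1/2}B_{y_1}\rho^{1/2}\big)\Big|,\tag{6.1}$$
where $\Lambda$ is as in Lemma 6.3 and
$$A_{x_1}=\sum_{x_2}\chi_t(h(x_2,w))\,K_x^{{\rm pre}*}K_x'^{\rm pre},\qquad B_{y_1}=\sum_{y_2}\chi_t(h(y_2,w'))\,N_y'^{{\rm pre}*}N_y^{\rm pre}.$$
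The column $(K^{\rm pre}_{x_1x_2})_{x_2}$ has squared norm at most $2^{-(\alpha_1-4\delta)n}$, and $K'^{\rm pre}$ is an instrument. The second party is analogous. Hence
$$\sum_{x_1}\|A_{x_1}\rho^{1/2}\|_2^2\le2^{-(\alpha_1-4\delta)n},\qquad\sum_{y_1}\|B_{y_1}\rho^{1/2}\|_2^2\le2^{-(\alpha_2-4\delta)n}.$$
By Lemma 6.3 and Cauchy–Schwarz, (6.1) is at most
$$2^{(r+r/c)/2}\cdot2^{-(\alpha_1+\alpha_2-8\delta)n/2}\le2^{(1-\alpha-\alpha_1-\alpha_2+14\delta)n/2}\le2^{-3\delta n}.$$

The whole bias is therefore at most $2^{3-8m}+2^{2|W|-3\delta n}\le2^{-7m}$. Lemma 3.2(a), with $a=\delta n$, gives error at most $2^{-6m}+6\cdot2^{-\delta n/2}\le2^{-m}$.

*Case 2: $\max(\alpha_1,\alpha_2)>1/2$.* By symmetry, assume $\alpha_1>1/2$. Choose $\delta>0$ with $\alpha_1\ge1/2+6\delta$ and $\alpha_2\ge2\delta$. Take $c=1$ and $r=n$. Let $x_1$ be the first $\lceil n/2\rceil$ bits of $x$, padded with zeros, and let $x_2$ be the rest. Output $h(x_2,W(x_1,y))$.

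Let $K,K'$ be $(\alpha_1-\delta)n$-flat, and split them by Lemma 6.1 with $\kappa=\delta n$. There are only $2^{\lceil n/2\rceil}$ possible prefixes, so
$$\sum_xK_x^{{\rm pre}*}K_x^{\rm pre}\le2^{\lceil n/2\rceil-(\alpha_1-2\delta)n}I\le2^{-2\delta n}I ,$$
and likewise for $K'$. Dropping these parts changes the bias by at most $2^{1-\delta n}$. The remaining parts are $(\delta n,\delta n)$-block instruments, so Theorem 5.1 bounds the bias by $2^{-8m}+2^{1-\delta n}\le2^{-7m}$. Lemma 3.2(a) again gives error at most $2^{-m}$. ∎

## 7 Application to Quantum Rushing

**Corollary 7.1.** *Let $\alpha_1,\alpha_2$, $n$ and $\mathrm{Ext}$ be as in Theorem 1.2, and let $H_{\min}(X|E)\ge\alpha_1n$. Apply to $E$ a quantum operation that produces a string $Y\in\{0,1\}^n$ and a register $E'$. Suppose that on every input state, each value of $Y$ has probability at most $2^{-\alpha_2n}$. Then $\mathrm{Ext}(X,Y)$ is $2^{-\Omega(n)}$-close to uniform given $(Y,E')$.*

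**Proof.** Let $A_1$ consist of $X$ and a register purifying $\rho_{XE}$. Let $A_2$ be the entire output of an isometric dilation of the operation. Then $H_{\min}(X|A_2)=H_{\min}(X|E)\ge\alpha_1n$.

The POVM element of each outcome $y$ is at most $2^{-\alpha_2n}I$. So the unnormalized state of $A_1$ for that outcome is at most $2^{-\alpha_2n}\rho_{A_1}$, and $H_{\min}(Y|A_1)\ge\alpha_2n$. Apply Theorem 1.2 and discard the environment. ∎

The hypothesis on $Y$ holds whenever fixed positions of $Y$ contain an honest string that is independent of $(X,E)$ and has min-entropy $\alpha_2n$. The adversary may read that string, operate on $E$ in any way, and then choose all remaining bits. The choices $(\alpha_1,\alpha_2)=(1/3+\delta,1/3+\delta)$ and $(1/2+\delta,\delta)$ give the rushing fractions stated in Section 1.1. If no bits are rushed and the operation only leaks information about $Y$, we recover the two-source general entangled model of [CLW14].
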